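# Consistent Allocation with Full Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balkanski et al. recently determined what stability costs in submodular maximization under a cardinality constraint when the future is known. We ask what it costs when every arrival brings a decision of its own. Items arrive in a known order, each must be allocated, few past decisions may be revised, and the allocation must compete with the optimum at every time.

For AdWords with small bids, and for divisible items with concave diminishing-returns objectives, the optimal ratio is $2/e\approx0.7358$, against $1-1/e$ without foresight. The same constant is optimal for irrevocable vertex-weighted matching. For arbitrary monotone submodular objectives, the optimal polynomial-time ratio is $1-1/e$, against $1/2$ without foresight. None of our algorithms ever revises a decision.

We also show that the guarantees known for a cardinality constraint fail for matroids. With constant recourse and full foresight, no algorithm exceeds $2/e$, and no algorithm with polynomially many queries reaches $0.596$.

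## 1 Introduction

Two constants govern online allocation. The optimal competitive ratio is $1-1/e$ for bipartite matching [KVV90], its vertex-weighted version [AGKM11], AdWords with small bids [MSVV07], and divisible items with concave diminishing-returns objectives [Pat25]. For general submodular objectives, efficient algorithms achieve $1/2$ and, unless NP = RP, no more [FNW78, KPV13].

These losses are usually attributed to ignorance of the future. But an online algorithm also has to be good on every prefix of the input, and the optimal allocations of different prefixes may disagree. Balkanski et al. [BDF+26] proposed measuring this kind of conflict by revealing the whole input in advance. They did so for a cardinality constraint, where arrivals only add candidates for a fixed budget. In allocation, each arrival adds a commitment, and commitments of all ages are in force together. This suggests the following question:

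> *How much of the loss in online allocation remains when the future is known?*

### 1.1 The Model

Items $1,\dots,n$ arrive in order. Item $s$ has a finite nonempty set $E_s$ of *options*, and these sets are disjoint. Write $X_t=E_1\cup\dots\cup E_t$ and $X=X_n$. An *allocation* is a set containing at most one option of each item. The objective $f:2^X\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\varnothing)=0$, and we write $f(a\mid S)=f(S\cup\{a\})-f(S)$.

At time $t$ the algorithm holds an allocation $\mathrm{ALG}_t\subseteq X_t$, and $\mathrm{OPT}_t$ denotes a best allocation in $X_t$. The algorithm is *clairvoyant*: it knows the sequence and may query $f$ on any set. The first two notions below are those of [BDF+26].

- **Approximation.** An $\alpha$-approximation satisfies $\mathbb E f(\mathrm{ALG}_t)\ge\alpha f(\mathrm{OPT}_t)$ for every $t$.
- **Consistency.** A $C$-consistent algorithm always satisfies $|\mathrm{ALG}_t\triangle\mathrm{ALG}_{t-1}|\le C$.
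- **Irrevocability.** An irrevocable algorithm draws one allocation $S$ and holds $S\cap X_t$ at time $t$. It is $1$-consistent.

In *AdWords*, option $(s,i)$ gives item $s$ to advertiser $i$ at bid $b_{s,i}$. An advertiser contributes the minimum of its budget $B_i$ and its *load*, the sum of the bids assigned to it. Bids are *$\eta$-small* if $b_{s,i}\le\eta B_i$ for all $s,i$. In *weighted matroid-rank welfare*, agent $i$ contributes $c_i\ge0$ times the rank of its items in its own matroid. Matroids of rank one give *vertex-weighted matching*.

For divisible items, let $\mathcal P_t$ be the set of vectors $x\ge0$ supported on $X_t$ with $\sum_{a\in E_s}x_a\le1$ for all $s$. Let $x_{\le t}$ be $x$ with the coordinates outside $X_t$ set to zero. A *concave objective* is a continuous, monotone, concave function $F:\mathbb R_{\ge0}^X\to\mathbb R_{\ge0}$ with $F(0)=0$ and diminishing returns:
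$$F(x+v)-F(x)\ge F(y+v)-F(y)\qquad\text{whenever }x\le y\text{ and }v\ge0.$$
This is essentially the class studied by Patton [Pat25], and it includes fractional AdWords.

Finally, the *matroid model* is the model of [BDF+26] with a partition matroid in place of the cardinality constraint. Elements arrive one per step, and those of one part need not be consecutive.

| Problem | Non-clairvoyant | Clairvoyant |
|---|---|---|
| Concave objectives, small-bids AdWords | $1-1/e$ [MSVV07, Pat25] | $2/e$ (Section 2) |
| Vertex-weighted matching | $1-1/e$ [KVV90, AGKM11] | $2/e$ (Section 2) |
| Submodular objectives, polynomial time | $1/2$ [FNW78, KPV13] | $1-1/e$ (Section 3) |

*Table 1: Tight thresholds for randomized irrevocable algorithms.*

### 1.2 Results and Techniques

To our knowledge, the best guarantees previously available with foresight were the online ratios in Table 1. We improve each of them to its optimum.

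**Main Result 1 (Tight bound for concave objectives; see Thm. 1, Thm. 2 and Cor. 1).** *For every concave objective, one fractional allocation has at least a $2/e$ fraction of the optimal value on every prefix. Irrevocable algorithms attain $2/e$ for weighted matroid-rank welfare and approach it for AdWords with small bids. The constant is optimal in all three settings. For AdWords it remains optimal under any constant recourse.*

By minimax duality, we may assume that the allocation is evaluated at a random time with a known distribution. Each item then draws a future time and copies its option in the optimum for that time. The difficulty is that items copying different optima can collide. We build the allocation in the order of the copied times and account for collisions with a potential function. For the right sampling law and potential, the analysis reduces to $e^u\ge1+u$.

**Main Result 2 (Tight polynomial-time bound; see Thm. 3).** *For every $\varepsilon>0$, a randomized polynomial-time irrevocable clairvoyant algorithm is a $(1-1/e-\varepsilon)$-approximation for every monotone submodular objective. With polynomially many queries, $1-1/e$ cannot be exceeded even at the final time alone.*

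Here the prefix optima cannot be computed. We instead run a greedy algorithm in which earlier items get a head start but are completed only gradually. It certifies upper bounds on all prefix optima as it runs, which lets us apply multiplicative weights against unknown benchmarks.

**Main Result 3 (Separation for matroids; see Thm. 1(b) and Thm. 4).** *In the matroid model, no randomized clairvoyant algorithm with constant recourse exceeds $2/e$, even for coverage functions. With polynomially many queries, none exceeds $1-1.1/e<0.596$ for monotone submodular functions, even with two parts.*

**Discussion.** Online algorithms for small-bids AdWords lose a $1/e\approx0.368$ fraction of the optimum in the worst case. A loss of $1-2/e\approx0.264$ remains when nothing is uncertain. For efficient submodular allocation, in contrast, foresight closes the whole gap between the online and offline ratios.

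Main Result 3 shows that the cost of stability depends on the constraint. Under a cardinality constraint, even deterministic algorithms approach $3/4>2/e$ [BDF+26], and efficient ones approach $1-1/e$ [Agg26]. For matroids, $1-1/e$ is efficiently achievable offline [CCPV11], but not with constant recourse.

**Open Problems.** For arbitrary submodular objectives with indivisible items and unrestricted computation, we only locate the threshold in $[1-1/e,\,2/e]$. We do not determine the thresholds for deterministic algorithms with indivisible items, and we do not claim that the bounds for the matroid model are tight.

### 1.3 Related Work

**Consistent Submodular Maximization.** The problem was introduced in [DFL+24]. For a cardinality constraint without foresight, the randomized threshold is $2/3$ [DFL+25], and $2-\sqrt2$ with polynomially many queries [FZT26]. With foresight, the thresholds are $3/4$ for deterministic and about $0.7942$ for randomized algorithms [BDF+26], and $1-1/e$ for efficient ones [Agg26]. For matroids of rank $k$, [DFL+26] approach $1/4$ with $O(\log k)$ recourse and no foresight. We take the reduction to a random evaluation time from [BDF+26], which builds on [DFL+25].

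**Online Allocation.** Two of our tools come from online algorithms. Averaging the rescaled functions $\theta F(x/\theta)$ to obtain a potential is an idea of Patton [Pat25]. We use different weights and subtract the average from $F$. The priorities in Section 3 are a discrete form of the trade-off function $1-e^{x-1}$ of [MSVV07, AGKM11], with the constant of [KP00]. We apply that function to arriving items rather than to advertisers.

**Incremental Optimization.** In incremental maximization [BDGH22] and robust matching [HR02], one solution must be good for every cardinality, and the algorithm controls which elements come first. In our problem the order is imposed, and the algorithm chooses what to do with each item.

## 2 The Tight Bound for Concave Objectives

We give the hard instance in Section 2.1 and the matching guarantee in Sections 2.2–2.4. The conversions between divisible and indivisible items are in Appendix A. Throughout, $P_t=\max_{x\in\mathcal P_t}F(x)$.

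### 2.1 The Impossibility Result

**Theorem 1.** *Let $\alpha>2/e$, $C\ge1$ and $\eta>0$. There is no randomized clairvoyant $\alpha$-approximation that is*

- *(a) $C$-consistent, for AdWords with $\eta$-small bids;*
- *(b) $C$-consistent, for coverage functions, in either the allocation model or the matroid model;*
- *(c) irrevocable, for vertex-weighted matching.*

All three parts follow from one fractional AdWords instance. As in the randomized hard instance of [BDF+26], later arrivals make the most valuable options redundant first. Here a fresh decision of this kind arrives in every round.

There are $N=3n$ advertisers, each with budget $1$, and $n$ rounds. Round $s$ has two items:

- a *rigid* item, which bids $1$ on advertiser $s$ only;
- a *flexible* item, which bids $i/(i-s)$ on every advertiser $i>s$.

For this instance we index time by rounds. Let $H_n=\sum_{s\le n}1/s$, take $n$ large enough that $eH_n>5$, and put $\alpha_n=2H_n/(eH_n-5)$. Then $\alpha_n\to2/e$.

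**Lemma 1.** *For every fractional allocation $x$, some round $t$ has $F(x_{\le t})\le\alpha_nP_t$.*

*Proof.* We first show that $P_t\ge et-2$. The rigid items fill advertisers $1,\dots,t$. Identify flexible item $s$ with the interval $(s-1,s]$. The function $\sigma(\xi)=\xi\ln(et/\xi)$ decreases from $t$ to $0$ on $[t,et]$ and satisfies $-\sigma'(\xi)=1-\sigma(\xi)/\xi$.

For $t<i<\lfloor et\rfloor$, give the piece $\sigma([i,i+1])$ to advertiser $i$. A point $\sigma(\xi)$ of this piece belongs to an item $s\ge\sigma(\xi)$. Since $i\le\xi$, that item bids
$$\frac1{1-s/i}\ge\frac1{1-\sigma(\xi)/\xi}=\frac1{|\sigma'(\xi)|}.$$
Integrating over the piece shows that the load of $i$ is at least $1$. Hence $P_t\ge\lfloor et\rfloor-1\ge et-2$.

Now let $x_{s,i}$ be the fraction of flexible item $s$ that $x$ gives to advertiser $i$. Then
$$F(x_{\le t})\le t+\sum_{s\le t<i}\frac{i}{i-s}\,x_{s,i}.$$
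Multiply by $w_t=\frac1t-\frac1{t+1}$ and sum over $t\le n$. The coefficient of $x_{s,i}$ is at most
$$\frac{i}{i-s}\Big(\frac1s-\frac1i\Big)=\frac1s,$$
whichever advertiser $i$ is. Therefore $\sum_tw_tF(x_{\le t})\le2H_n$. On the other hand, $\sum_tw_tP_t\ge e(H_n-1)-2>eH_n-5$. ∎

Appendix A.1 derives Theorem 1 from this lemma. To defeat recourse, it splits earlier items into many more copies than later ones. To obtain a matching instance, it encodes bids as ratios of vertex weights.

### 2.2 Overview of the Algorithm

**Theorem 2.** *For every concave objective $F$, there is $x\in\mathcal P_n$ such that $F(x_{\le t})\ge\frac2eP_t$ for all $t$.*

**Corollary 1.** *There are randomized irrevocable clairvoyant algorithms with ratio $2/e$ for weighted matroid-rank welfare, and with ratio $(1-\sqrt\eta/2)\cdot2/e$ for AdWords with $\eta$-small bids, where $\eta\le1$.*

For matching and AdWords, linear programming finds the values $P_t$ and then $x$. Appendix A.2 proves the corollary by rounding $x$. The proof of the theorem starts with two reductions.

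*Smoothing.* We may assume that $F$ is continuously differentiable. Otherwise, consider $F_\delta(x)=\mathbb E[F(x+\delta\zeta)-F(\delta\zeta)]$, where $\zeta$ is uniform on $[0,1]^X$. This is a continuously differentiable concave objective, and $F_\delta\to F$ uniformly on $\mathcal P_n$ as $\delta\to0$. A limit point of the allocations for $F_\delta$ therefore works for $F$. The gradient is now nonnegative and coordinatewise nonincreasing, and hence bounded by $\nabla F(0)$.

*A random evaluation time.* The expression $\sum_tw_t\big(F(x_{\le t})-\frac2eP_t\big)$ is continuous, concave in $x$ and linear in $w$. By the minimax theorem, it suffices to find, for each probability vector $w$, an $x\in\mathcal P_n$ with
$$\sum_tw_tF(x_{\le t})\ge\frac2e\sum_tw_tP_t.\tag{1}$$
By continuity, we may assume that all $w_t$ are positive.

### 2.3 Copying a Random Future Optimum

Let $W_s=\sum_{t\ge s}w_t$, with $W_{n+1}=0$. For $z\in(0,W_1]$, let $t(z)$ be the index $t$ with $W_{t+1}<z\le W_t$. Let $o^t\in\mathcal P_t$ attain $P_t$.

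The map $y\mapsto ye^{1-y}$ is an increasing bijection of $[0,1]$. Define $\varphi$ on $[0,1]$ by
$$\varphi(ye^{1-y})=2e^{y-1}.$$
It is a probability density, because $\int_0^1\varphi(r)\,dr=\int_0^12(1-y)\,dy=1$.

Item $s$ draws $r$ from $\varphi$ and copies its part of the optimum for time $t(rW_s)\ge s$. Our allocation is the mean of this experiment. To analyze it, we build it up as $z$ decreases from $W_1$ to $0$. For $a\in E_s$, put $r_a(z)=\min\{1,z/W_s\}$ and
$$v_a(z)=\frac{\varphi(r_a(z))}{W_s}\,o_a^{t(z)},\qquad x(z)=\int_z^{W_1}v(z')\,dz'.$$
If $z>W_s$, then $t(z)<s$, so $o_a^{t(z)}=0$. It follows that $x(0)\in\mathcal P_n$.

**Definition 1.** A *potential* for $F$ is a continuously differentiable function $U:\mathbb R_{\ge0}^X\to\mathbb R$ with $U(0)=0$ such that, for all $x,o\ge0$ and $r\in[0,1]^X$,
$$U(x)+\sum_ao_a\,\varphi(r_a)\big(\partial_aF(x)-r_a\,\partial_aU(x)\big)\ge\frac2eF(o).\tag{2}$$

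**Lemma 2.** *If $F$ has a potential, then $x(0)$ satisfies (1).*

*Proof.* Since $x(z)_{\le t}\le x(z)$, diminishing returns gives
$$F(x(0)_{\le t})=\int_0^{W_1}\sum_{a\in X_t}\partial_aF(x(z)_{\le t})\,v_a(z)\,dz\ge\int_0^{W_1}\sum_{a\in X_t}\partial_aF(x(z))\,v_a(z)\,dz.$$
When we sum with weights $w_t$, the options of item $s$ receive total weight $W_s$. Thus
$$\sum_tw_tF(x(0)_{\le t})\ge\int_0^{W_1}\sum_ao_a^{t(z)}\varphi(r_a(z))\,\partial_aF(x(z))\,dz.\tag{3}$$
Integration by parts, with $U(x(W_1))=0$, gives
$$\begin{aligned}\int_0^{W_1}U(x(z))\,dz&=\int_0^{W_1}z\,\langle\nabla U(x(z)),v(z)\rangle\,dz\\&=\int_0^{W_1}\sum_ao_a^{t(z)}\varphi(r_a(z))\,r_a(z)\,\partial_aU(x(z))\,dz.\end{aligned}$$
Add the first of these equal quantities to the right side of (3), and subtract the last. The integrand becomes the left side of (2). The integral is therefore at least $\frac2e\int_0^{W_1}P_{t(z)}\,dz=\frac2e\sum_tw_tP_t$. ∎

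### 2.4 Constructing the Potential

We need one inequality in a single variable.

**Lemma 3.** *For every nondecreasing $g:(0,1]\to\mathbb R_{\ge0}$ and every $r\in[0,1]$,*
$$\varphi(r)\Big((1-r)\,g(1)+r\int_0^1e^{h-1}g(h)\,dh\Big)\ge\int_0^12he^{h-1}g(h)\,dh.$$

*Proof.* Both sides are linear in $g$, and $g=\int_0^{g(1)}\mathbf 1[g>\lambda]\,d\lambda$. So we may take $g$ to be the indicator of an interval that contains $1$ and has left endpoint $c\in[0,1]$. Write $r=ye^{1-y}$. The left side is
$$\varphi(r)(1-re^{c-1})=2e^{y-1}-2ye^{c-1},$$
and the right side is $2(1-c)e^{c-1}$. After division by $2e^{c-1}$, the claim is $e^{y-c}\ge1+y-c$. ∎

**Lemma 4.** *The function*
$$U(x)=F(x)-\int_0^1e^{h-1}\,h^2F(x/h^2)\,dh$$
*is a potential for $F$.*

*Proof.* The gradient of $F$ is bounded and continuous. Hence $U$ is well defined and continuously differentiable, with $U(0)=0$ and
$$\partial_aU(x)=\partial_aF(x)-\int_0^1e^{h-1}\,\partial_aF(x/h^2)\,dh.$$
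By diminishing returns, $g(h)=\partial_aF(x/h^2)$ is nondecreasing. Applying Lemma 3 to each coordinate shows that the sum in (2) is at least
$$\int_0^12he^{h-1}\langle\nabla F(x/h^2),o\rangle\,dh.\tag{4}$$

Put $\Psi(h)=h^2F(x/h^2)\ge0$ and $\xi=x/h^2$. Then $\Psi'(h)=2h\big(F(\xi)-\langle\nabla F(\xi),\xi\rangle\big)$. Concavity gives $F(o)\le F(\xi)+\langle\nabla F(\xi),o-\xi\rangle$, so
$$2h\,\langle\nabla F(\xi),o\rangle\ge2hF(o)-\Psi'(h).$$
Multiply by $e^{h-1}$ and integrate over $[\delta,1]$. Integration by parts gives
$$\int_\delta^1e^{h-1}\Psi'(h)\,dh\le F(x)-\int_\delta^1e^{h-1}\Psi(h)\,dh,$$
and the right side tends to $U(x)$ as $\delta\to0$. Since $\int_0^12he^{h-1}\,dh=2/e$, expression (4) is at least $\frac2eF(o)-U(x)$. This is (2). ∎

Lemmas 2 and 4 prove Theorem 2, and Lemma 1 shows that its constant is optimal.

## 3 The Tight Polynomial-Time Bound

Give each of $k$ items its own copy of a common ground set. The problem at the final time is then submodular maximization under a cardinality constraint, where polynomially many queries cannot guarantee a constant above $1-1/e$ [NW78, Von13]. We approach this ratio at all times with one distribution over allocations.

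**Theorem 3.** *For every $\varepsilon\in(0,1)$, there is a randomized irrevocable clairvoyant $(1-1/e-\varepsilon)$-approximation for monotone submodular objectives. It uses a number of value queries and arithmetic operations polynomial in $|X|$ and $1/\varepsilon$.*

In this section, $P_t=f(\mathrm{OPT}_t)$. First run the greedy algorithm in arrival order. Its values $g_1\le\dots\le g_n$ satisfy $g_t\le P_t\le2g_t$ [FNW78]. If $g_t=0$, all options in $X_t$ have zero marginal value everywhere, so we discard those items. Thus we may assume $g_1>0$.

### 3.1 Greedy with Priorities

Let $m=\lceil1/\varepsilon\rceil$, and define
$$\gamma=1-(1+1/m)^{-m},\qquad r_i=\frac{1-(1+1/m)^{i-m}}{\gamma}\quad(0\le i\le m).$$
Then $\gamma\ge1-1/e-\varepsilon$ and $1=r_0>\dots>r_m=0$. Substitution gives
$$r_i+m(r_i-r_{i+1})=1/\gamma\qquad(0\le i<m).\tag{5}$$

Given positive weights $w_t$, define $W_s$ and $t(z)$ as in Section 2.3. Item $s$ has $m$ *slots* $(s,i)$, for $0\le i<m$. Slot $(s,i)$ has *priority* $W_sr_i$. We fill the slots in order of nonincreasing priority, as follows.

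1. Let $R$ be the random set obtained by activating each slot filled so far independently with probability $1/m$, and taking the options in the active slots.
2. To fill $(s,i)$, estimate $\mathbb Ef(a\mid R)$ for each $a\in E_s$, to within $\varepsilon g_s/n$.
3. Put an option with the largest estimate in the slot. Call this estimate $d_{s,i}$.

The marginals lie in $[0,2g_s]$. By Hoeffding's inequality, empirical means of polynomially many samples are accurate with high probability. These estimates are nonnegative.

The result is a random allocation $S$, in which each item independently takes the option in a uniformly random one of its slots. Put
$$L_t=\frac1m\sum_{s\le t}\sum_{i<m}d_{s,i}.$$

**Lemma 5.** *Suppose that all estimates are accurate. Then we can compute numbers $u_t\ge0$ such that*
$$\mathbb Ef(S\cap X_t)\ge L_t-\varepsilon g_t,\qquad u_t\ge P_t-2\varepsilon g_t,\qquad\sum_tw_tL_t=\gamma\sum_tw_tu_t.$$

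*Proof.* *The value of $S$.* Let $R$ be the random set after all slots are filled, and let $a_{s,i}$ be the option in slot $(s,i)$. For any fixed $T$, submodularity gives
$$\mathbb Ef\big(T\cup(R\cap E_s)\big)\le f(T)+\frac1m\sum_if(a_{s,i}\mid T)=\mathbb Ef\big(T\cup(S\cap E_s)\big).$$
Replacing $R$ by $S$ one item at a time yields $\mathbb Ef(S\cap X_t)\ge\mathbb Ef(R\cap X_t)$.

For $s\le t$, filling $(s,i)$ raises $\mathbb Ef(R\cap X_t)$ by at least $(d_{s,i}-\varepsilon g_s/n)/m$, because dropping the options outside $X_t$ only increases marginals. Summing over these slots proves the first claim.

*Upper bounds on the optima.* Fix $z\in(0,W_1]$ and let $t=t(z)$. The slots of priority at least $z$ all belong to items $s\le t$, and every such item has at least one. Let $(s,i(s,z))$ be its last one, and define
$$u(z)=\frac1m\sum_{(s,i):\,W_sr_i\ge z}d_{s,i}+\sum_{s\le t}d_{s,i(s,z)}.$$
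Let $R_z$ be the random set when exactly these slots are filled. Then
$$P_t\le\mathbb Ef(R_z)+\sum_{a\in\mathrm{OPT}_t}\mathbb Ef(a\mid R_z).$$
The first term exceeds the first sum in $u(z)$ by at most $\varepsilon g_t$. Expected marginals only decrease as slots are filled, so each $a\in E_s$ with $s\le t$ has $\mathbb Ef(a\mid R_z)\le d_{s,i(s,z)}+\varepsilon g_s/n$. Hence $P_t\le u(z)+2\varepsilon g_t$. Let $u_t$ be the average of the step function $u$ over $(W_{t+1},W_t]$. This proves the second claim.

*The identity.* Slot $(s,i)$ appears in the first sum of $u(z)$ for $z\le W_sr_i$. It appears in the second for $W_sr_{i+1}<z\le W_sr_i$. By (5),
$$\sum_tw_tu_t=\int_0^{W_1}u(z)\,dz=\sum_{s,i}\frac{W_sd_{s,i}}m\big(r_i+m(r_i-r_{i+1})\big)=\frac1\gamma\sum_tw_tL_t.\qquad∎$$

### 3.2 From One Weighting to All Times

We use the standard guarantee for multiplicative weights [AHK12]. In each of $J=O(\varepsilon^{-2}\log(2n))$ rounds, the method proposes a positive probability vector $\beta^j$ and then receives a vector $c^j\in[-1,1]^n$. For every $t$, it ensures
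$$\frac1J\sum_jc_t^j\ge\frac1J\sum_j\langle\beta^j,c^j\rangle-\varepsilon.$$

*Proof of Theorem 3.* In round $j$, run the procedure of Section 3.1 with $w_t=\beta_t^j/g_t$. It produces $S^j$, $L^j$ and $u^j$. Return
$$c_t^j=\frac{L_t^j-\gamma\min\{u_t^j,2g_t\}}{3g_t},$$
clipped to $[-1,1]$. At the end, choose $j$ uniformly and output a sample of $S^j$.

Take enough samples that, with probability at least $1-\varepsilon$, all estimates in all rounds are accurate. Fix any such run. By Lemma 5, $0\le L_t^j\le3g_t$, so no clipping occurs. The identity in that lemma gives $\langle\beta^j,c^j\rangle\ge0$. Hence the average of $c_t^j$ is at least $-\varepsilon$ for every $t$. Since $\min\{u_t^j,2g_t\}\ge P_t-2\varepsilon g_t$,
$$\frac1J\sum_j\mathbb Ef(S^j\cap X_t)\ge\frac1J\sum_jL_t^j-\varepsilon g_t\ge\gamma P_t-6\varepsilon g_t\ge(1-1/e-7\varepsilon)P_t.$$
Inaccurate runs cost at most another $\varepsilon P_t$. Rescaling $\varepsilon$ completes the proof. ∎

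## 4 Impossibility for Efficient Algorithms over Matroids

In Theorem 3, all options of an item arrive together. Its guarantee fails when a part of the matroid can receive new elements later.

**Theorem 4.** *For every constant $C$, no randomized $C$-consistent clairvoyant algorithm with polynomially many value queries has ratio greater than $1-1.1/e$ in the matroid model, even with two parts.*

The proof hides good elements from the value oracle, in the manner of [NW78, MSV08]. Reaching $1-1/e$ then takes the full capacity of both parts, and two nearby times require this capacity to be used in different ways.

*Proof.* Fix $\eta\in(0,1)$ and an integer $m\ge2\ln(1/\eta)/\eta$. We let $k\to\infty$.

*The instance.* There are two parts.

- Part $A_0\cup A_1$ has capacity $k^2$. Each $A_i$ has $2mk^2$ elements of *mass* $1/k^2$.
- Part $B_0\cup B_1$ has capacity $k$. Each $B_i$ has $2mk$ elements of mass $1/k$.

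Thus a feasible set has mass at most $1$ in each part. The sets $A_0,A_1,B_0$ arrive first, ending at time $t_0$. Then $B_1$ arrives, ending at time $t_1$. Each element is secretly *marked*, independently with probability $1/m$.

Let $\chi(u)=e^{-u}$ for $u\le\eta$, and $\chi(u)=e^{-\eta}\max\{0,1+\eta-u\}$ for $u\ge\eta$. This function is convex and nonincreasing, and $0\le\chi(u)\le e^{-u}$. For a set $G$, let $u$ and $b$ be the marked and unmarked masses of $S\cap G$, and define
$$\Phi_G(S)=\min\{1-\eta,\ 1-e^{-b}\chi(u)\}.$$
Before truncation, a marked element of mass $\mu$ has marginal $e^{-b}(\chi(u)-\chi(u+\mu))$. An unmarked one has marginal $(1-e^{-\mu})e^{-b}\chi(u)$. Both are nonnegative and nonincreasing in $u$ and $b$. Truncation preserves monotone submodularity, so the objective
$$f=\Phi_{A_0\cup B_1}+\Phi_{A_1\cup B_0}+\Phi_{B_1}$$
is monotone and submodular.

Marked mass $1$ in $G$ gives $\Phi_G=1-\eta$. With probability $1-o(1)$, each of the four sets contains this much marked mass. In that case, using $A_0$ and $B_0$ gives value $2(1-\eta)$ at time $t_0$. Using $A_1$ and $B_1$ gives value $3(1-\eta)$ at time $t_1$.

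*The marks cannot be found.* Define $\bar f$ by replacing each $\Phi_G$ with $\min\{1-\eta,1-e^{-(u+b)}\}$, which does not depend on the marks. Fix $S$ and $G$. If $u+b\ge\ln(1/\eta)$, both versions equal $1-\eta$. Otherwise $\mathbb Eu\le\eta/2$, and they agree unless $u>\eta$. By Hoeffding's inequality, this has probability at most $\exp\big(-\eta^2k/(2\ln(1/\eta))\big)$.

Run the algorithm on $\bar f$, and let $S_0,S_1$ be its solutions at times $t_0,t_1$. By a union bound, with probability $1-o(1)$ the functions $f$ and $\bar f$ agree on all its queries and on $S_0,S_1$. Its run on $f$ is then identical. Values are at most $3$, so an $\alpha$-approximation must satisfy
$$\mathbb E\bar f(S_0)\ge2\alpha(1-\eta)-o(1),\qquad\mathbb E\bar f(S_1)\ge3\alpha(1-\eta)-o(1).\tag{6}$$

*The two times conflict.* Let $p$ be the mass of $S_0\cap A_1$, and let $q$ be the mass of $S_1\cap B_1$. Then
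$$\bar f(S_0)\le2-e^{-(1-p)}-e^{-(1+p)}\le2-\frac{2+p^2}{e}.$$
Between the two times, at most $2Cmk$ elements change. The masses in $A_0$ and $A_1$ therefore change by $o(1)$. Up to this error,
$$\bar f(S_1)\le3-\frac{e^{p-q}+e^{q-p}+e^{1-q}}e\le3-\frac{4+(q-p)^2-q}e\le3-\frac{15/4-p}e,$$
where the last step uses $(q-p)^2-(q-p)\ge-1/4$.

If $\mathbb Ep\ge0.45$, then $\mathbb Ep^2>0.2$, so $\mathbb E\bar f(S_0)\le2(1-1.1/e)$. Otherwise, $\mathbb E\bar f(S_1)\le3(1-1.1/e)+o(1)$. In both cases, (6) gives $\alpha(1-\eta)\le1-1.1/e+o(1)$. Let $k\to\infty$ and then $\eta\to0$. ∎

## AI Disclosure

This paper was written by Claude, an AI system. Its proofs have not been checked by a proof assistant.

## References

- [Agg26] V. Aggarwal. Optimal polynomial-query approximation for consistent submodular maximization with short lookahead. arXiv:2611.11124, 2026.
- [AGKM11] G. Aggarwal, G. Goel, C. Karande, A. Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. SODA 2011.
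- [AHK12] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
- [BDF+26] E. Balkanski, P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, M. Zadimoghaddam. Consistent submodular maximization with full foresight. arXiv:2611.06223, 2026.
- [BDGH22] A. Bernstein, Y. Disser, M. Groß, S. Himburg. General bounds for incremental maximization. *Math. Program.*, 2022.
- [CCPV11] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- [DFL+24] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, M. Zadimoghaddam. Consistent submodular maximization. ICML 2024.
- [DFL+25] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, M. Zadimoghaddam. The cost of consistency: submodular maximization with constant recourse. STOC 2025.
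- [DFL+26] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, M. Zadimoghaddam. A general framework for dynamic consistent submodular maximization. arXiv:2606.04946, 2026.
- [Edm70] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- [FNW78] M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Program. Study*, 1978.
- [FZT26] S. Fu, Q. Zhang, D. Tao. A sharp barrier of consistent submodular maximization. arXiv:2609.09986, 2026.
- [HR02] R. Hassin, S. Rubinstein. Robust matchings. *SIAM J. Discrete Math.*, 2002.
- [KP00] B. Kalyanasundaram, K. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoret. Comput. Sci.*, 2000.
- [KPV13] M. Kapralov, I. Post, J. Vondrák. Online submodular welfare maximization: greedy is optimal. SODA 2013.
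- [KVV90] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.
- [MSV08] V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC 2008.
- [MSVV07] A. Mehta, A. Saberi, U. Vazirani, V. Vazirani. AdWords and generalized online matching. *J. ACM*, 2007.
- [NW78] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.
- [Pat25] K. Patton. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266, 2025.
- [Von13] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

## Appendix A: Proofs for Indivisible Items

### A.1 Proof of Theorem 1

Fix the instance of Section 2.1, with $n$ so large that $\alpha_n<\alpha$. Its bids lie in $[1,N]$, and $P_t\ge1$. We may assume that its optimal fractional allocations give every advertiser load at most $1$. Let $\delta>0$ be a small rational number.

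**(a) Small bids.** Replace each item of round $s$ by $K_s$ indivisible copies, with bids divided by $K_s$. We choose $K_n\le K_{n-1}\le\dots\le K_1$ in this order.

Take $K_n\ge\max\{N/\eta,\,4nN^2/\delta\}$. Then all bids are $\eta$-small. Rounding a fractional optimum down to whole copies loses at most $2nN\cdot N/K_n\le\delta$. So the optimum after round $t$ is at least $P_t-\delta$.

Let $T_s$ be the number of steps after round $s$, which depends only on $K_{s+1},\dots,K_n$. Choose $K_s\ge CT_sNn/\delta$. All changes made after round $s$ to the copies of that round then add at most $\delta/n$ in value.

Fix a $C$-consistent algorithm. For each original item, let $x$ record the expected fraction of its copies given to each advertiser *at the end of that item's round*. By the preceding bound and Jensen's inequality, the expected value after round $t$ is at most $F(x_{\le t})+\delta$. Lemma 1 bounds the ratio by $(\alpha_n+\delta)/(1-\delta)$, which is less than $\alpha$ for small $\delta$.

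**(b) Coverage.** Use the same copies, and represent each advertiser by its own unit interval. Replace an option with bid $\beta$ by the options $[j\beta,(j+1)\beta]\cap[0,1]$, for $0\le j<\lceil1/\beta\rceil$, in the interval of its advertiser. The objective is the total length covered. All endpoints are rational, so after scaling this is an unweighted coverage function.

The coverage of an allocation is at most its AdWords value. Conversely, take a fractional optimum and lay out the loads of the original items as consecutive segments in each advertiser's interval. In each segment, assign distinct copies of its item to the options that lie wholly inside it. There are enough copies, and at most $2N/K_n$ of each segment stays uncovered. Hence the optimum is again at least $P_t-\delta$.

If options arrive one per step, round $s$ takes at most $2NK_s^2$ steps. So in either model, $T_s$ depends only on $K_{s+1},\dots,K_n$, and the argument of (a) applies.

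**(c) Matching.** Put $\rho=1+\delta$. For an original item $j$ with bid $b_{j,i}$ on advertiser $i$, let $d_{j,i}=\lfloor\log_\rho b_{j,i}\rfloor$. Let $D$ be the largest of these integers. Choose an integer $L\ge D/\delta$, and choose $M$ so that all class sizes below are integers.

- Advertiser $i$ becomes offline classes $(i,\ell)$, for $0\le\ell<L+D$. Class $(i,\ell)$ has $M\rho^{-\ell}$ vertices of weight $\rho^\ell/M$, so its total weight is $1$.
- Item $j$ becomes online classes $(j,\ell)$, for $0\le\ell<L$, which arrive during its round. Class $(j,\ell)$ has $M\rho^{-\ell}$ vertices. They are adjacent to all of $(i,\ell+d_{j,i})$, for each $i$ on which $j$ bids.

Matching a fraction $\theta$ of $(j,\ell)$ into the classes of $i$ collects weight $\theta\rho^{d_{j,i}}$, which lies between $\theta b_{j,i}/\rho$ and $\theta b_{j,i}$.

Apply an optimal fractional allocation for round $t$ on each of the $L$ online levels. An offline class meets at most one level of each item, so the weight collected there is at most its advertiser's load, which is at most $1$. This is therefore a feasible fractional matching. By integrality of the bipartite matching polytope, the optimum is at least $LP_t/\rho$.

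Now fix an irrevocable algorithm. Let $x_{j,i}$ be the expected fraction of $(j,\ell)$ that it matches into the classes of $i$, averaged over $\ell$. After round $t$, the expected weight it collects in these classes is at most $\min\{L+D,\ L\sum_jb_{j,i}x_{j,i}\}$, where $j$ ranges over the arrived items. Its expected value is thus at most $(L+D)F(x_{\le t})$. Lemma 1 bounds the ratio by $(1+\delta)^2\alpha_n$, which is less than $\alpha$ for small $\delta$. ∎

### A.2 Proof of Corollary 1

**Matroid-rank welfare.** Let $Q_i$ be the independent-set polytope of agent $i$'s matroid, placed on the options that give items to $i$. Define
$$F_i(x)=\max\{\|y\|_1:y\in Q_i,\ y\le x\},\qquad F=\sum_ic_iF_i.$$
Each $F_i$ is piecewise linear, monotone and concave, and has diminishing returns [Pat25, Lemma 2.2]. Thus $F$ is a concave objective. It agrees with $f$ on allocations, so $P_t\ge f(\mathrm{OPT}_t)$.

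We use two results of Edmonds [Edm70]. Every coordinatewise maximal $y$ in the definition of $F_i(x)$ attains the maximum. Also, the intersection of two independent-set polytopes of matroids is integral.

Take $x$ from Theorem 2. Start with $y=0$ and visit the options in arrival order. Raise each coordinate as far as $y\le x$ and its agent's polytope allow. The polytopes are down-closed, so a coordinate that is blocked stays blocked. Hence each agent's part of $y_{\le t}$ is maximal below $x_{\le t}$, and its coordinates sum to $F_i(x_{\le t})$.

The vector $y$ lies in $\mathcal P_n$ and in the polytope of the direct sum of the agents' matroids. It is therefore the mean of a random allocation $S$ that gives every agent an independent set. On such allocations $f$ is additive, so
$$\mathbb Ef(S\cap X_t)=F(x_{\le t})\ge\tfrac2e\,f(\mathrm{OPT}_t).$$

**Small bids.** Apply Theorem 2 to fractional AdWords, and round the items independently according to $x$. Let $Y$ be the load at time $t$ of an advertiser with budget $B$, and put $\mu=\min\{B,\mathbb EY\}$ and $d=B-\mu$. Scaling $Y$ down if necessary, we may assume $\mathbb EY=\mu$.

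The variable $Y$ is a sum of independent terms in $[0,\eta B]$, so $\operatorname{Var}Y\le\eta B\mu$. Thus
$$\mathbb E(Y-B)^2\le\eta\mu(\mu+d)+d^2\le(d+\sqrt\eta\,\mu)^2.$$
It follows that
$$\mathbb E\min\{B,Y\}=\frac{B+\mu-\mathbb E|Y-B|}2\ge\Big(1-\frac{\sqrt\eta}2\Big)\mu.$$
Summing over advertisers proves the claim. ∎
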